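# The Metric Capacitated Reliable Facility Location Problem: An $O(\log\log\log(1/p_{\min}))$-Approximation for Independent Capacities and Demands

Claude

*Autonomous unpublished manuscript*

We study metric facility location when the capacities of the facilities and the demands of the clients are independent random variables with arbitrary, explicitly listed, finite distributions. Facilities are opened first, each at most once. Demand, which may be split, is then assigned within the realized capacities or pays a penalty. We give a randomized polynomial-time algorithm with approximation ratio $O(\log\log\log(1/p_{\min}))$, where $p_{\min}$ is the smallest probability with which a facility takes its lowest capacity. The ratio does not depend on the number of sites or on the size of the costs, capacities and demands, and no capacity is violated. It is an absolute constant when the capacities are totally ordered by stochastic dominance. That case contains the uncapacitated problem with site-dependent failure probabilities, for which Shen, Zhan and Zhang (2011) asked for a constant factor. Whether an absolute constant is possible for all instances remains open.

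*Key words:* reliable facility location; hard capacities; stochastic programming; approximation algorithm

## 1. Introduction

A facility that has been built may later be unavailable. Shen et al. (2011) model this by the uncapacitated reliable facility location problem (URFLP). Facility $i$ fails independently with probability $p_i$, and each client uses a surviving facility or pays a penalty. They give a 4-approximation algorithm when all $p_i$ are equal. They ask whether a constant factor is possible for unequal $p_i$, and they identify the absence of capacities as the main limitation of the model.

Capacities and unequal failure probabilities interact. A survivor may be unable to absorb the load of a failed neighbor, so one failure can displace demand across the network. A large unreliable facility and a small reliable one protect against different events, and neither can replace the other. When penalties are high, events of exponentially small probability can determine the design.

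We treat both features in a model that also allows partial loss of capacity and random demand. We call it the capacitated reliable facility location problem (CRFLP). Service costs are metric, demand is splittable and is reassigned optimally in every scenario, and all random variables are independent with explicitly listed distributions.

Our main result, Theorem 1, is a randomized polynomial-time $O(\log 2\kappa)$-approximation algorithm for the CRFLP. Roughly, $\kappa$ counts the different ways in which the facilities can be ranked by reliability. It always satisfies
$$\kappa\le 2+\log_2\log_2(1/p_{\min}).$$
For facilities that either work or fail, $p_{\min}$ is the smallest positive failure probability (capped at $1/2$). For example, $\kappa\le 11$ whenever every $p_i$ is zero or at least $10^{-300}$, whatever the capacities. For the URFLP, $\kappa=1$ for all failure probabilities, which answers the question of Shen et al. We do not obtain an absolute constant when $\kappa$ is unbounded, and our constants are large.

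The main idea is that a cheap random set of backup facilities lets us replace the metric by a hierarchy of clusters at a constant loss. We build a hierarchy that can separate two close points for $k$ levels only if $k$ disjoint sources of backup capacity lie around them. The distortion is then exponential in $k$, but the probability that the backups do not suffice decreases faster.

We discuss earlier work in §2. Section 3 gives the model and its basic properties, and §4 gives the algorithm. Special cases follow in §5 and open questions in §6.

## 2. Literature Review

Snyder and Daskin (2005) introduced the expected failure cost model with a common failure probability. Cui et al. (2010) and Aboolian et al. (2013) give formulations and computational methods for site-dependent probabilities. Constant factors for a common probability appear in Shen et al. (2011); see also Hajiaghayi et al. (2014) on weighted fault-tolerant location. Chechik and Peleg (2010) consider adversarial failures. None of these models has capacities.

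For deterministic hard capacities, local search gives constant factors (Pál et al. 2001, Bansal et al. 2012), recently also with outliers (Dabas 2026). An et al. (2017) gave the first constant factor based on linear programming. Approximation algorithms for two-stage problems, surveyed by Swamy and Shmoys (2006), mostly concern random demand, and their sample sizes grow with the ratio of second-stage to first-stage costs. If the expected service cost can be evaluated, the greedy method of Wolsey (1982) gives a ratio logarithmic in the total penalty divided by the optimum. This can be linear in the input length. We know of no published ratio for site-dependent failures that is independent of the instance size and the costs.

Our algorithm borrows several ideas.

- We open the facilities with large fractional values and then either round the rest or find a cut, following Carr et al. (2000) and An et al. (2017). The cuts are processed by the relaxation method of Agmon (1954).
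- Our sampling combines the importance sampling of Karp et al. (1989) with approximate knapsack counting (Gopalan et al. 2011).
- The hierarchy is built bottom-up, as in Alon et al. (1995), and favors points by priority, as in Elkin et al. (2018). General tree embeddings lose a logarithmic factor (Fakcharoenphol et al. 2004). Abbasi et al. (2022) also precede a tree embedding by random rounding, for a different problem.
- We measure random capacity by a logarithmic moment generating function, like the effective size in Kleinberg et al. (2000).
- Lemma 8 is a form of quasi-uniform sampling (Varadarajan 2010, Chan et al. 2012, Bansal and Pruhs 2012). Its one-chain case is close to a coloring theorem of Asinowski et al. (2013).

We prove all the versions that we need.

## 3. Formulation

Let $F$ be the set of facilities and $D$ the set of clients. Put $V=F\cup D$ and $n=|V|$. The service costs $c$ form a metric on $V$, with zero distances allowed, and $N(v,t)$ is the closed ball of radius $t$ around $v$. Facility $i$ has opening cost $f_i$, and client $j$ has penalty $r_j$ per unit of unserved demand. For a vector $a$ and a set $X$, we write $a(X)$ for the sum of the entries of $a$ indexed by $X$.

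### 3.1. Two-Stage Model

The capacities $U_i$ and demands $d_j$ are mutually independent. Each is given by a list of values and rational probabilities. All values and costs are nonnegative integers written in binary. Let $L$ be the input length. Every event of positive probability then has probability at least $2^{-L}$.

For a demand vector $d$ and a capacity vector $u$, the second-stage cost is
$$
\begin{aligned}
C(d,u)=\min\ &\sum_{i\in F}\sum_{j\in D}c_{ij}x_{ij}+\sum_{j\in D}r_js_j\\
\text{s.t. }&\sum_{i\in F}x_{ij}+s_j=d_j\quad\forall j\in D,\\
&\sum_{j\in D}x_{ij}\le u_i\quad\forall i\in F,\qquad x,s\ge0 .
\end{aligned}
$$
Let $U_S$ equal $U$ on $S$ and zero elsewhere. The problem is
$$
\text{(CRFLP)}\qquad \min_{S\subseteq F}\ f(S)+G(S),\qquad G(S)=\mathbb E\,C(d,U_S).
$$
We fix an optimal set $O$, of cost OPT. Let $\bar d$ be the largest possible total demand and $r_{\max}$ the largest penalty.

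To test whether $\mathrm{OPT}=0$, open all free facilities and evaluate $C$ at the largest demands and the smallest capacities. We may therefore assume that $\mathrm{OPT}>0$. Since $C$ is integral on integral data, $2^{-L}\le \mathrm{OPT}\le r_{\max}\bar d$.

**Remark.** Shen et al. (2011) suggest rounding the linear relaxation of their scenario formulation. Its integrality gap is unbounded even without capacities. Place one unit of demand and $m$ facilities at one point, with $f_i=1$, $p_i=1/2$ and penalty $r=\lfloor \exp(m/8)\rfloor$. Opening $k$ facilities costs $k+r2^{-k}\ge\log_2 r$. Opening each facility to the extent $4/m$ costs at most 5, because fewer than $m/4$ survive with probability at most $\exp(-m/8)$.

### 3.2. Model Properties

For $z,s\in\{1,2,4,\dots\}$, define
$$R(z,s)=\{i\in F:\ \Pr[U_i<z]\le 2^{-s}\}.$$
A *chain* is a family of sets that is totally ordered by inclusion. Let $\kappa$ be the least number of chains that together contain all the sets $R(z,s)$. There are polynomially many such sets, so a smallest cover by chains can be found by bipartite matching.

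Let $p_{\min}$ be the minimum of $1/2$ and the probabilities with which the $U_i$ take their lowest values. Let $u_{\max}\ge1$ bound all capacities.

**Proposition 1.** *We have $\kappa\le 2+\log_2\log_2(1/p_{\min})$ and $\kappa\le1+\log_2u_{\max}$. If the $U_i$ are totally ordered by stochastic dominance, then $\kappa=1$.*

**Proof.** For fixed $s$, the sets $R(z,s)$ form a chain. For all $s>\log_2(1/p_{\min})$ this is the same chain, because the defining condition becomes $\Pr[U_i<z]=0$. This gives the first bound. For fixed $z$ the sets also form a chain, and they are empty if $z>u_{\max}$. This gives the second. In the last case every $R(z,s)$ is an initial segment of the dominance order. □

The algorithm works with a guess $B\in[2^{-L},2r_{\max}\bar d]$ of OPT. Put
$$t_l=8^{\,l}B/\bar d\qquad(l=0,1,\dots),$$
and let $H$ be the first index with $t_H\ge r_{\max}$. A *hierarchy* is a sequence of partitions $\mathcal K_0,\dots,\mathcal K_H$ of $V$, each refining the next. Demand is divisible, and a "unit" of demand may be arbitrarily small.

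**Lemma 1.** *Suppose that the parts of each $\mathcal K_l$ have diameter at most $\alpha t_l$, where $\alpha\ge1$. Take any deterministic instance on $V$ with total demand at most $\bar d$, in which each unit has its own penalty, at most $t_H$. Put*
$$\Delta_l=\sum_{K\in\mathcal K_l}\big(\text{demand in $K$ with penalty above $t_l$}\;-\;\text{capacity in }K\big)^+ .$$
*Then the instance has a solution of cost at most $2\alpha\big(B+8\sum_lt_l\Delta_l\big)$.*

**Proof.** Initially all demand waits. At level $l=0,\dots,H$, each waiting unit takes the first available option among the following:

1. Pay its penalty, if this is at most $t_l$.
2. Take free capacity in its part of $\mathcal K_l$.
3. Take the place, in that part, of a unit with penalty at most $t_l$, which then pays its penalty.

Each option costs at most $2\alpha t_l$. If demand in $K$ still waits afterwards, then all capacity in $K$ is held by demand from $K$ with penalty above $t_l$. Hence at most $\Delta_l$ demand waits after level $l$, and $\Delta_H=0$. The total cost is at most $2\alpha(t_0\bar d+\sum_lt_{l+1}\Delta_l)$. □

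### 3.3. A Weighted Sample of Scenarios

Fix a set $A\subseteq F$ of facilities that will be opened. A *scenario* is a realization $\omega=(d,U_A)$. Ordinary sampling misses rare expensive scenarios, so we use weights. Given scenarios $\omega_1,\dots,\omega_M$ and weights $\nu_m\ge0$, write
$$\hat{\mathbb E}Z=\sum_m\nu_mZ(\omega_m),\qquad \hat G(S)=\hat{\mathbb E}\,\mathbb E[C(d,U_S)\mid\omega]\quad(S\supseteq A).$$
Capacities outside $A$ are not sampled. We call the sample *accurate* if
$$\hat G(S)\le 2G(S)+2B\quad\text{and}\quad G(S)\le2\hat G(S)+4B\qquad\text{for all }S\supseteq A.\tag{1}$$

**Lemma 2.** *In time polynomial in $L$ and $\log(1/\delta)$, one can draw a sample with $\sum_m\nu_m\le2$ that is accurate with probability at least $1-\delta$.*

**Proof.** Let $X=X_1+\dots+X_h$ be a sum of distinct coordinates of $\omega$, each with a sign. We first construct a distribution $Q_X$ on scenarios such that
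$$\psi(X(\omega))\Pr(\omega)\le \mathrm{poly}(L)\,Q_X(\omega)\,\mathbb E\psi(X)\tag{2}$$
for every $\omega$ and every nonincreasing function $\psi\ge0$.

Let $\Psi_h(\tau)=\mathbf 1[\tau\ge0]$. Let $\Psi_{k-1}(\tau)$ be $\mathbb E\Psi_k(\tau-X_k)$ rounded up to a power of $1+1/n$, with zero left unchanged. These nondecreasing functions have $O(nL)$ steps and can be computed in polynomial time. Moreover, $\Pr[X\le\tau]\le\Psi_0(\tau)\le3\Pr[X\le\tau]$.

When $\Psi_0(\tau)>0$, define $Q_\tau$ by drawing $X_1,X_2,\dots$ in turn. The value $x_k$ gets probability proportional to $\Pr[X_k=x_k]\,\Psi_k(\tau-x_1-\dots-x_k)$. The other coordinates of $\omega$ follow their own distributions. The $k$th normalizing factor is at most $\Psi_{k-1}(\tau-x_1-\dots-x_{k-1})$. The product therefore telescopes, and $Q_\tau(\omega)\ge\Pr(\omega)/\Psi_0(\tau)$ whenever $X(\omega)\le\tau$.

Let $Q_X$ be the uniform mixture of the $Q_\tau$, where $\tau$ runs over the last integers of the steps of $\Psi_0$ on $[\min X,\max X]$. Using the step that contains $X(\omega)$, we get
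$$\Pr(\omega)\le\mathrm{poly}(L)\,Q_X(\omega)\Pr[X\le X(\omega)].$$
This implies (2), because $\psi(X(\omega))\Pr[X\le X(\omega)]\le\mathbb E\psi(X)$.

Now let $\mathcal K_l$ consist of the components of the graph that joins points at distance at most $t_l$. Fix a capacity vector $u$ on $F\setminus A$, and put
$$Z(\omega)=B+C(d,U_A+u),\qquad Y(\omega)=B+\sum_lt_l\Delta_l,$$
with $\Delta_l$ defined as in Lemma 1 for this instance. Lemma 1 with $\alpha=n$ gives $Z\le16nY$. In any solution at least $\Delta_l$ demand pays more than $t_l$ per unit, so $Y\le2Z$.

The term of $Y$ for $K\in\mathcal K_l$ is a nonincreasing function of
$$X=U(A\cap K)-\sum_{j\in K\cap D:\ r_j>t_l}d_j,$$
and $X$ does not depend on $u$. Let $Q$ give weight $1/2$ to the true distribution and divide the rest equally among these $Q_X$. Then $\Pr(\omega)/Q(\omega)\le2$. By (2) and the comparison of $Y$ with $Z$,
$$Z(\omega)\Pr(\omega)/Q(\omega)\le\mathrm{poly}(L)\,\mathbb EZ.$$

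Draw $M$ scenarios from $Q$ and set $\nu_m=\Pr(\omega_m)/(MQ(\omega_m))$. At most $2^L$ vectors $u$ occur as realizations of some $U_{S\setminus A}$. By Chernoff's bound, a polynomial $M$ gives $\frac12\mathbb EZ\le\hat{\mathbb E}Z\le2\mathbb EZ$ for all of them with probability at least $1-\delta$. Averaging over $u=U_{S\setminus A}$ gives (1). □

## 4. Approximation Algorithm

We use the parameters
$$\lambda=32,\quad \varepsilon=\tfrac1{48},\quad \Lambda_0=96/\varepsilon,\quad \tau^*=\lceil8\ln(16\kappa)\rceil,\quad \Lambda=96(\tau^*+152).$$
Thus $\Lambda_0\le\Lambda=O(\log2\kappa)$.

One iteration starts from a vector $y\in[0,1]^F$ with $f\cdot y\le B$. It sets $A=\{i:y_i>1/\Lambda\}$ and $F'=F\setminus A$, and draws a sample by Lemma 2. After at most three phases it returns either a set of facilities or a *cut*. A cut is a vector $a\ge0$ with $a\cdot y\le1/2$, and it is *valid* if $a(O)\ge1$. Entries of $a$ that we do not define are zero.

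Until Theorem 1 we assume that the sample is accurate. In particular,
$$\hat G(A\cup O)\le4B\qquad\text{if }B\ge\mathrm{OPT}.\tag{3}$$

For $z\in\{1,2,4,\dots\}$, the *$z$-mass* of $X\subseteq V$ is
$$\mu_z(X)=\sum_{i\in X\cap F'}y_i\Pr[U_i\ge z].$$
A *piece* is a pair $e=(i,z)$ with $i\in F'$ and $q_e=\Pr[z\le U_i<2z]>0$. It is located at $i$. Its *size* is $z_e=z$, its *weight* is $m_e=y_iq_e$, and its *radius* is
$$\rho_e=\min\{t\ge0:\ \mu_{z_e}(N(e,t))\ge\varepsilon\},$$
or infinity if there is no such $t$.

### Phase 1

This phase replaces the random capacities in $F'$ by deterministic fractional ones.

- For each sampled scenario $\omega$, solve the following *auxiliary problem*. Each $i\in A$ has capacity $U_i$. Each piece $e$ of finite radius has capacity $\lambda m_ez_e$ and serves client $j$ at unit cost $c_{ej}+\rho_e$. Penalties are unchanged. Let $T(\omega)$ be the optimal value.
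- Compute $W(\omega)$ and $a^\omega$ as in Lemma 3. If $\hat{\mathbb E}W>56B$, return $a=2\,\hat{\mathbb E}a^\omega/\hat{\mathbb E}W$.

**Lemma 3.** *For each scenario one can compute in polynomial time a number $W\ge T$ and a vector $a^\omega\ge0$ on $F'$ such that*
$$a^\omega\cdot y\le W/4\qquad\text{and}\qquad W\le7\,\mathbb E[C(d,U_{A\cup O})\mid\omega]+a^\omega(O).$$

**Proof.** Let $\pi_e\ge0$ be optimal dual multipliers of the capacity constraints of the pieces, with $\pi_e=0$ if $\rho_e=\infty$. The function
$$P(v)=\min\big\{r_{\max},\ \min_e(c_{ev}+\rho_e+\pi_e)\big\}$$
is 1-Lipschitz. Define the *reduced problem* to have only the facilities $A$ and the penalties $\min\{r_j,P(j)\}$. By Lagrangian duality, its value is
$$W=T+\lambda\sum_em_ez_e\pi_e.$$
Fix an integral optimal solution of the reduced problem, and let $w_j$ be the total cost of client $j$ in it. Define
$$a_e=\min\big\{2z_eP(e),\ 6\,w(N(e,P(e)/6))\big\},\qquad a_i^\omega=\sum_{e\text{ at }i}q_ea_e .$$

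*First inequality.* We have $a^\omega\cdot y=\sum_em_ea_e$. The pieces with $\pi_e\ge P(e)/2$ contribute at most $4\sum_em_ez_e\pi_e\le4W/\lambda=W/8$.

Every other piece has $\rho_e>P(e)/2$, because $P(e)\le\rho_e+\pi_e$. For a client $j$, let $E_j$ be the set of these other pieces with $c_{ej}\le P(e)/6$. Each $e\in E_j$ satisfies $\frac56P(e)\le P(j)\le\frac76P(e)$, and hence $c_{ej}\le P(j)/5$. Take $e\in E_j$ of smallest size. All of $E_j$ lies within distance
$$P(e)/6+P(j)/5\le\tfrac25P(e)<\rho_e$$
of $e$. By the definition of $\rho_e$, we have $m(E_j)<\varepsilon$. The other pieces therefore contribute at most $6\sum_jw_j\,m(E_j)\le6\varepsilon W=W/8$.

*Second inequality.* Fix the capacities of $O\setminus A$. Call the solution of the reduced problem *old*, and call an integral solution of cost $C(d,U_{A\cup O})$ *new*. Split the demands into unit clients and the capacities into unit slots, and give every penalty payment a private slot. The two solutions are now matchings. Their union consists of alternating paths and cycles, in which every unit client has one old edge and one new edge. Let $\mathrm{old}(J)$ and $\mathrm{new}(J)$ be the two costs of a component $J$.

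If $J$ has no slot of $O\setminus A$, then switching along $J$ is feasible in the reduced problem. Thus $\mathrm{old}(J)\le\mathrm{new}(J)$.

Otherwise $J$ is a path that starts at a slot of some $i\in O\setminus A$, with a new edge to a client $j_1$. It has no other slot of $O\setminus A$, since its other end is an old edge. Switch along $J$, but let $j_1$ pay its reduced penalty, which is at most $c_{ij_1}+P(i)$. Optimality gives
$$\mathrm{old}(J)\le\mathrm{new}(J)+P(i).$$
Let $\mathrm{in}(J)$ be the old cost of the clients of $J$ that lie in $N(i,P(i)/6)$. If all clients of $J$ lie in this ball, then $\mathrm{old}(J)=\mathrm{in}(J)$. If not, follow $J$ from $i$ to the first client outside the ball. The triangle inequality gives $P(i)/6\le\mathrm{new}(J)+\mathrm{in}(J)$. In both cases,
$$\mathrm{old}(J)-7\,\mathrm{new}(J)\le\min\{P(i),\,6\,\mathrm{in}(J)\}.$$

The paths are disjoint. Fewer than $2z_e$ of them start at $i$, where $e$ is the piece at $i$ with $z_e\le U_i<2z_e$. Their right-hand sides thus total at most $a_e$. Sum over all components and take expectations. □

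By Lemma 3, a vector $a$ returned in Phase 1 is a cut. If $B\ge\mathrm{OPT}$, then (3) gives $a(O)\ge2(\hat{\mathbb E}W-28B)/\hat{\mathbb E}W\ge1$, so the cut is valid. If no cut is returned, then
$$\hat{\mathbb E}T\le56B.\tag{4}$$

### Phase 2

This phase replaces the metric by a hierarchy.

- Form $S_0$ by including each $i\in F'$ independently with probability $\Lambda_0y_i$.
- Fix an order of the pieces by nonincreasing size. Let $\mathcal K_0$ consist of singletons. Given $\mathcal K_l$, each part chooses the first piece $e$ that has $\rho_e\le t_l$ and lies within distance $3t_l$ of the part, if there is one. Merge the parts that choose the same piece to obtain $\mathcal K_{l+1}$.
- Compute the numbers $\gamma_q$ defined in (5) below.

By induction, the parts of $\mathcal K_l$ have diameter at most $t_l$. For a piece $e$, let $k_l(e)$ be the largest $k\in\{1,\dots,l-1\}$ such that
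$$\mu_{z_e}(N(e,t_{l-k-1}))\ge k\varepsilon,$$
or zero if there is none. The *discount* of $e$ at level $l$ is $\eta_l(e)=256^{-k_l(e)}$. Lemma 4 shows that the discounts cancel the distortion of the hierarchy. Lemma 5 shows that $S_0$ justifies them.

**Lemma 4.** *Let $e$ be a piece of finite radius, and let $v\in V$. Summing over the levels $l$ at which $e$ and $v$ lie in different parts of $\mathcal K_l$, we have*
$$\sum_l t_l\,\eta_l(e)\le13t_0+104(\rho_e+c_{ev}).$$

**Proof.** Let $h$ be the first index with $t_h\ge\max\{\rho_e,c_{ev}\}$. Then $t_h\le t_0+8(\rho_e+c_{ev})$.

Suppose that $g\ge h$ and that $e$ and $v$ are separated in $\mathcal K_{g+1}$. Their two parts of $\mathcal K_g$ could both have chosen $e$, and they chose different pieces. Let $e'$ be the earlier of the two choices. Then $z_{e'}\ge z_e$, and $e'$ is within $3t_g$ of exactly one of the two parts. It follows that $2t_g<c_{ee'}\le5t_g$. The ball $N(e',t_g)$ has $z_e$-mass at least $\varepsilon$, and it lies in the annulus $N(e,6t_g)\setminus N(e,t_g)$.

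These annuli are disjoint from each other and from $N(e,t_h)$, which also has $z_e$-mass at least $\varepsilon$. Hence separation at a level $l\ge h$ implies
$$\mu_{z_e}(N(e,t_l))\ge(l-h+1)\varepsilon.$$
If $k=\lfloor(l-h)/2\rfloor\ge1$, apply this bound at level $l-k-1\ge h$, where $e$ and $v$ are also separated. It gives $k_l(e)\ge k$. The sum in the lemma is therefore at most
$$\sum_{l<h}t_l+9t_h\sum_{k\ge0}(64/256)^k\le13t_h.\qquad\square$$

**Lemma 5.** *Place a load of $\lambda m_ez_e$ at every piece $e$. For each realization of $S_0$ and its capacities, there is a partial assignment of these loads to $S_0$ that uses at most $U_i/2$ at each $i$, such that the following holds. For all $e$ and $l$, with probability at least $1-\eta_l(e)^2$, the whole load of $e$ is assigned within distance $t_l$.*

**Proof.** For each size $z\le U_i$, facility $i\in S_0$ offers capacity $z/4$ to the pieces of size $z$. These offers total at most $U_i/2$. We may thus treat one size $z$ at a time, and "mass" will mean $z$-mass.

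We grow disjoint *groups* of points, each of mass at least $\varepsilon$. There are none at level 0. To pass from level $g$ to level $g+1$, do the following.

(a) While some ball of radius $t_g/2$ has mass at least $\varepsilon$ and meets no group, make it a group.

(b) Call two groups adjacent if their distance is at most $t_g$. Partition the nonisolated vertices of this graph into stars with at least two vertices, and merge each star.

(c) Simultaneously add each ungrouped point that is within $t_g/2$ of a group to one such group.

If the diameters at level $g$ are at most $t_g$, those at level $g+1$ are at most $6t_g\le t_{g+1}$.

Let $e$ have size $z$, and let $k=k_l(e)$. We may assume $k\ge1$. Put $g=l-k$, so that $N(e,t_g/2)$ has mass at least $k\varepsilon$. By (a) and (c), $e$ is in a group at level $g+1$. In each later passage there are two cases. Either the group of $e$ merges in (b) and gains mass at least $\varepsilon$, or it is isolated in (b) and contains all of $N(e,t_g/2)$ after (c). Hence the group $J$ of $e$ at level $l$ has $\mu_z(J)\ge k\varepsilon$.

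Assign the loads level by level, as far as possible to unused offers in the same group. The load of size $z$ in $J$ is at most $\lambda z\mu_z(J)$. The number of offers in $J$ is a sum of independent indicators with mean $\Lambda_0\mu_z(J)$. If it reaches half its mean, then all this load is assigned by level $l$, because $\Lambda_0\ge8\lambda$. By Chernoff's bound, this fails with probability at most $\exp(-\Lambda_0k\varepsilon/8)=\exp(-12k)\le256^{-2k}$. □

We now define a problem on the hierarchy. In each sampled scenario, fix an optimal solution of the auxiliary problem and delete the demand that pays a penalty in it. Move all other demand to the facility or piece that serves it, keeping its penalty. Call the moved demand *anchored* if it is at a facility of $A$, and *floating* if it is at a piece. The deleted penalties, the distances moved, and the radii $\rho_e$ of the floating units add up to $T$.

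At level $l$, call demand *active* if its penalty exceeds $t_l$. For $K\in\mathcal K_l$, let
$$\sigma=U(A\cap K)-(\text{active anchored demand in }K)\ \ge0 .$$
Arrange the active floating demand of $K$ along an interval $(0,\Xi]$ in order of nonincreasing discount $\eta_l$. Let $\eta(\xi)$ be the discount at position $\xi$. Put $I_1=(0,2)$, and $I_z=[z,2z)$ for $z=2,4,\dots$. For each triple $q=(l,K,z)$, define
$$\gamma_q=t_l\,\hat{\mathbb E}\int_0^\Xi\eta(\xi)\,\mathbf 1[\xi-\sigma\in I_z]\,d\xi .\tag{5}$$
Only polynomially many of these numbers are positive, and we keep only those triples. One may read $\gamma_q$ as the cost incurred when $K$ has less than $z$ capacity outside $A$. The next two lemmas make this precise.

**Lemma 6.** *If $B\ge\mathrm{OPT}$, then*
$$\sum_{q=(l,K,z)}\gamma_q\Pr[U(O\cap K\cap F')<z]\le6300B.$$

**Proof.** Write $U^*_K=U(O\cap K\cap F')$. Since capacities are integers, $U_K^*<z$ and $\xi-\sigma\in I_z$ imply $\xi>\sigma+U^*_K$. It therefore suffices to bound
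$$\sum_lt_l\sum_{K\in\mathcal K_l}\int_0^\Xi\eta(\xi)\,\mathbf 1[\xi>\sigma+U_K^*]\,d\xi\tag{6}$$
for each scenario and each realization of the other capacities.

The facilities $A\cup O$ can handle the moved demand at cost at most $C(d,U_{A\cup O})$ plus the total distance moved. Among the optimal ways to do so, take one that serves the most anchored demand at its own facility.

In this solution, every anchored unit is served at its own facility or pays its penalty. Indeed, suppose that demand anchored at $i$ is served at $i'\ne i$. At most $U_i$ demand is anchored at $i$, so $i$ has free capacity or serves demand that is not anchored at $i$. We can then move the anchored demand back to $i$, sending the other demand to $i'$ if necessary. By the triangle inequality the cost does not increase, which contradicts our choice.

At least $(\Xi-\sigma-U^*_K)^+$ active demand of $K$ is not served inside $K$. Give anchored demand the discount 1. The integral in (6) adds up the smallest discounts over exactly this amount of demand. So it is at most the total discount of the active demand of $K$ that is not served inside $K$.

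Now sum over the levels for each unit. A unit that pays a penalty $r$ contributes at most $\sum_{t_l<r}t_l\le8r/7$. A served anchored unit contributes nothing. By Lemma 4, a unit floating at $e$ and served at $v$ contributes at most $13t_0+104(\rho_e+c_{ev})$. Hence (6) is at most
$$13B+104\big(T+C(d,U_{A\cup O})\big).$$
By (3), (4) and $\sum_m\nu_m\le2$, the weighted expectation is at most $26B+104\cdot60B\le6300B$. □

**Lemma 7.** *For every fixed $S_1\subseteq F'$,*
$$\mathbb E_{S_0}\,\hat G(A\cup S_0\cup S_1)\le60B+16\sum_{q=(l,K,z)}\gamma_q\Pr[U(S_1\cap K)<4z]^{1/2}.$$

**Proof.** Fix a sampled scenario. A solution for the moved demand gives a solution for the original demand at an extra cost of at most $T$.

The floating demand at $e$ is at most $\lambda m_ez_e$. The assignment of Lemma 5 therefore reserves private backup places for floating units. If a unit has such a place, reduce its penalty to the distance to that place whenever this is smaller. Apply Lemma 1 with $\alpha=1$, with these penalties, and with capacities $U_i$ on $A$ and $U_i/2$ on $S_1$. A unit that pays a reduced penalty goes to its backup place. The backups use at most the other half of each capacity, so the result is feasible even if $S_0$ and $S_1$ overlap. Its cost is at most $2B+16\sum_lt_l\Delta_l$.

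The term of $\Delta_l$ for $K$ is at most
$$\int_0^\Xi\mathbf 1[\xi\text{ has no backup within }t_l]\;\mathbf 1[\xi-\sigma>U(S_1\cap K)/2]\,d\xi .$$
The first event has probability at most $\eta(\xi)^2$. The second is impossible if $\xi\le\sigma$, and it implies $U(S_1\cap K)<4z$ if $\xi-\sigma\in I_z$. The probability that two events both occur is at most the geometric mean of their probabilities, whether or not they are independent. Take expectations and use (4), (5) and $\sum_m\nu_m\le2$. □

### Phase 3

It remains to choose $S_1$. Lemma 7 asks for four times the capacity in Lemma 6, with the square of the failure probability. Both are obtained by a constant-factor increase in the additive quantity
$$\varphi_i(\theta)=-\log_2\mathbb E\,2^{-\theta U_i},$$
which is nondecreasing in $\theta$. Let $b_{\max}$ be the least power of two that is at least $L$. For $b\in\{2,4,\dots,b_{\max}\}$, put
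$$\chi_i(z,b)=\min\{1,\ \varphi_i(b/z)/b\}.$$
Say that $y$ *covers* the triple $(l,K,z)$ at $b$ if $\sum_{i\in K\cap F'}y_i\chi_i(z,b)\ge1/8$.

- Discard the triples that $y$ covers at every $b$. For each remaining triple $q$, let $b_q$ be the least $b$ at which it is not covered. Put $\Gamma=\sum_q\gamma_q2^{-b_q}$.
- If $\Gamma>12600B$, return the vector $a$ given for $i\in F'$ by
$$a_i=\frac4\Gamma\sum_{q=(l,K,z):\ i\in K}\gamma_q\,2^{-b_q}\chi_i(z,b_q).$$
- Otherwise draw $S_1$ as in Lemma 9, independently of $S_0$, and return $S=A\cup S_0\cup S_1$.

The choice of $S_1$ rests on the following rounding lemma.

**Lemma 8.** *Let finitely many items be arranged on a line, with values $x_i\in[0,1]$. Let $\mathcal C_1,\mathcal C_2,\dots$ be finitely many chains of sets of items, and let the numbers $\tau_k\ge1$ satisfy $\sum_k\exp(-\tau_k/8)\le1/8$. In polynomial time one can draw a set $S$ with $\Pr[i\in S]\le4x_i$ that always satisfies*
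$$|S\cap X|\ge x(X)/6-\tau_k$$
*whenever $X$ is the intersection of an interval with a member of $\mathcal C_k$.*

**Proof.** Round each positive $x_i$ up to a power of two. For each $k$, fix an order of the items in which the members of $\mathcal C_k$ are initial segments. A *$k$-window* of an item $h$ is obtained by taking an interval that begins immediately to the left or right of $h$ and extends away from $h$, and keeping the items that precede $h$ in order $k$.

Repeat the following round until $x=0$.

1. Pick each item $i$ independently with probability $x_i$, and add it to $S$.
2. Flag $h$ if, for some $k$, it has a $k$-window $M$ with $x(M)\ge\tau_k$ in which fewer than $x(M)/2$ items were picked in this round.
3. Double $x_h$ if $h$ is flagged and $x_h<1$. Set all other values to zero.

Every value that stays positive doubles, so the number of rounds is polynomial.

Fix $h$, $k$ and a side. As the window $M$ grows, the quantity $\exp(x(M)/2)\,2^{-\mathrm{picked}(M)}$ is a nonnegative supermartingale that starts at 1. If $M$ causes a flag, this quantity is at least $\exp(\tau_k(1-\ln2)/2)\ge\exp(\tau_k/8)$. By the maximal inequality, $h$ is flagged with probability at most $2\sum_k\exp(-\tau_k/8)\le1/4$. So the expected value of $x_h$ at least halves in each round. Allowing for the initial rounding, $\Pr[h\in S]$ is at most four times the original $x_h$.

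Now fix $X$ as in the statement, and let $s$ be the final value of $|S\cap X|$. In any round, let $h$ be the unflagged item of $X$ that is last in order $k$, if there is one. The other unflagged items of $X$ lie in two disjoint $k$-windows of $h$ that are contained in $X$. Neither window causes a flag, so the unflagged items of $X$ have total value at most $2\tau_k+2s+1$. At most $s$ items of $X$ have value 1. The round therefore replaces $x(X)$ by at least
$$2\big(x(X)-2\tau_k-3s-1\big).$$
If initially $x(X)\ge4\tau_k+6s+2$, then $x(X)$ never decreases, which contradicts termination. Hence $s>(x(X)-4\tau_k-2)/6\ge x(X)/6-\tau_k$. □

**Lemma 9.** *In polynomial time one can draw $S_1\subseteq F'$ with $\Pr[i\in S_1]\le4\Lambda y_i$ such that every outcome has the following property. Whenever $y$ covers $(l,K,z)$ at $b$,*
$$\Pr[U(S_1\cap K)<4z]\le2^{-4b}.$$

**Proof.** Arrange $F'$ on a line so that every part of the hierarchy meets $F'$ in an interval. Put $\Phi(\theta,s)=\{i\in F':\varphi_i(\theta)\ge s\}$, where $\theta$ ranges over the ratios $b/z$ that occur. Apply Lemma 8 to $x=\Lambda y$ on $F'$ with two kinds of chains:

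- the $\kappa$ chains that contain the sets $R(\cdot,\cdot)$, restricted to $F'$, each with parameter $\tau^*$;
- for each $j\ge0$, the chain of the sets $\Phi(\theta,4\cdot2^{-j})$ as $\theta$ varies, with parameter $8(j+4)$.

The condition of Lemma 8 holds because $\kappa\exp(-\tau^*/8)\le1/16$ and $\sum_{j\ge0}\exp(-j-4)\le1/16$. All positive values $\varphi_i(\theta)$ are at least $2^{-O(L)}$. So the chains of the second kind coincide from some $j=O(L)$ on, and the repetitions can be omitted.

Suppose that $y$ covers $(l,K,z)$ at $b$, and let $\theta=b/z$. Let $s$ range over $b,b/2,b/4,\dots$. Define $M_s=\Phi(\theta,s)$ for $s\le4$, and
$$M_s=F'\cap R\big(\max\{1,s/(4\theta)\},\ s/2\big)\qquad\text{for }s\ge8.$$
We claim that
$$\Phi(\theta,s)\subseteq M_s\subseteq\Phi(\theta,s/8).\tag{7}$$
Only $s\ge8$ needs proof. Since $U_i$ is an integer, $i\in M_s$ means $\Pr[U_i<s/(4\theta)]\le2^{-s/2}$. If $\varphi_i(\theta)\ge s$, Markov's inequality bounds this probability by $2^{s/4-s}$. Conversely, $i\in M_s$ implies $\mathbb E2^{-\theta U_i}\le2^{-s/2}+2^{-s/4}\le2^{-s/8}$. This proves (7).

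For any $v\ge0$, the integer powers of two that are at most $v$ have a sum between $v$ and $2v$. Using this twice, together with (7) and Lemma 8, we obtain
$$
\begin{aligned}
16\sum_{i\in S_1\cap K}\varphi_i(\theta)&\ge\sum_ss\,|S_1\cap K\cap M_s|\\
&\ge\frac\Lambda6\sum_ss\,y(K\cap\Phi(\theta,s))-2b\tau^*-\sum_{j\ge0}32(j+4)2^{-j}\\
&\ge\frac{\Lambda b}{48}-2b\tau^*-320\ \ge\ 144b .
\end{aligned}
$$
By independence, $\mathbb E2^{-\theta U(S_1\cap K)}\le2^{-9b}$. Markov's inequality gives $\Pr[U(S_1\cap K)<4z]\le2^{4b-9b}\le2^{-4b}$. □

**Remark.** The only irrational numbers that the algorithm needs are the values $\min\{\varphi_i(\theta),b_{\max}\}$. It suffices to use rational upper estimates that are within a factor 1.1 and nondecreasing in $\theta$. These can be computed in polynomial time. Overestimation matters only in the two uses of Markov's inequality above, and both have enough slack.

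**Lemma 10.** *If Phase 3 returns a vector, that vector is a cut, and it is valid when $B\ge\mathrm{OPT}$. If Phase 3 returns a set $S$, then $\mathbb Ef(S)\le6\Lambda B$ and $\mathbb EG(S)=O(B)$.*

**Proof.** By the choice of $b_q$, we have $a\cdot y\le1/2$. Consider a remaining triple $q=(l,K,z)$, and let $b=b_q$ and $O'=O\cap K\cap F'$. If $\Pr[U(O')<z]\le2^{-b}$, then $\mathbb E2^{-(b/z)U(O')}\le2^{1-b}$. In that case $\sum_{i\in O'}\varphi_i(b/z)\ge b/2$, and hence $\sum_{i\in O'}\chi_i(z,b)\ge1/2$. So in every case
$$\Pr[U(O')<z]\ge2^{-b}\Big(1-2\sum_{i\in O'}\chi_i(z,b)\Big).$$
Multiply by $\gamma_q$ and sum. If $B\ge\mathrm{OPT}$, Lemma 6 gives $\Gamma-\frac\Gamma2a(O)\le6300B<\Gamma/2$. Thus $a(O)\ge1$.

Now suppose that a set is returned. We have $f(A)\le\Lambda B$, $\mathbb Ef(S_0)\le\Lambda B$ and $\mathbb Ef(S_1)\le4\Lambda B$.

For a discarded triple, Lemma 9 gives $\Pr[U(S_1\cap K)<4z]\le2^{-4L}$, so this probability is zero. For a remaining triple, its square root is at most $4\cdot2^{-b_q}$. This is trivial if $b_q=2$, and otherwise it follows from Lemma 9 with $b=b_q/2$. Lemma 7 now gives $\mathbb E\hat G(S)\le60B+64\Gamma=O(B)$, and (1) gives $\mathbb EG(S)=O(B)$. □

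We can now combine the iterations.

**Theorem 1.** *Consider the CRFLP with metric service costs, splittable demand, and independent capacities and demands with explicitly listed distributions. There is a randomized algorithm, running in time polynomial in the binary input length, that with probability at least $3/4$ returns a set $S$ with*
$$f(S)=O(\log2\kappa)\cdot\mathrm{OPT}\qquad\text{and}\qquad G(S)=O(1)\cdot\mathrm{OPT}.$$
*The implied constants are absolute.*

**Proof.** Try $B=2^{-L},2^{1-L},\dots$ in turn, up to $2r_{\max}\bar d$. For each $B$, start from $y=0$ and perform at most $8n^2+1$ iterations. Stop as soon as an iteration returns a set.

When an iteration returns a cut $a$, truncate its entries at 1 and round them up to multiples of $1/(8n)$. Then $a\cdot y\le5/8$, and validity is preserved. Replace $y$ by the Euclidean projection $y'$ of $y+a/(2n)$ onto $\{x\in[0,1]^F:f\cdot x\le B\}$. This projection subtracts a multiple of $f$ and clips to $[0,1]$. It multiplies the common denominator by an integer of polynomial length, so all numbers keep polynomial length.

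Choose $\delta$ in Lemma 2 so that, with probability at least $0.99$, all samples are accurate. Assume that they are. If $B\ge\mathrm{OPT}$, every cut is valid, and the incidence vector $\mathbf 1_O$ lies in the set onto which we project. Hence
$$\|y'-\mathbf 1_O\|^2\le\|y-\mathbf 1_O\|^2-\frac{a(O)-a\cdot y}{n}+\frac{\|a\|^2}{4n^2}\le\|y-\mathbf 1_O\|^2-\frac1{8n}.$$
The squared distance starts at no more than $n$, so at most $8n^2$ cuts occur for this $B$.

The algorithm therefore returns a set for some $B\le2\,\mathrm{OPT}$. The bounds of Lemma 10 on this set do not require $B\ge\mathrm{OPT}$. By Markov's inequality, with probability at least $0.8$ neither $f(S)$ nor $G(S)$ exceeds ten times its bound. Since $0.99\cdot0.8>3/4$, the theorem follows. □

## 5. Special Cases

The following statements use the assumptions of Theorem 1, and each refers to a randomized polynomial-time algorithm. Iterated logarithms are understood to be at least 1.

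**Corollary 1.** *The CRFLP can be approximated within $O(\log\log\log(1/p_{\min}))$, and also within $O(\log\log u_{\max})$. In particular, the ratio is $O(\log\log L)$ on every instance.*

**Proof.** Combine Theorem 1 with Proposition 1 and $p_{\min}\ge2^{-L}$. □

Now suppose that facility $i$ has capacity $u_i$ and fails completely with probability $p_i$. With deterministic demands, this is the two-stage model of Shen et al. (2011) with capacity constraints added.

**Corollary 2.** *In this model, the following hold.*

(i) *For every fixed $p>0$, there is a constant-factor approximation for the instances in which each $p_i$ is zero or at least $p$. The capacities are arbitrary, and the factor is $O(\log\log\log(1/p))$.*

(ii) *If the $p_i$ or the $u_i$ take at most $k$ distinct values, the ratio is $O(\log 2k)$.*

**Proof.** Part (i) is a case of Corollary 1. For (ii), note that $R(z,s)=\{i:u_i\ge z\}\cap\{i:p_i\le2^{-s}\}$. Fixing either of these two sets gives a chain, and one of them has at most $k$ nonempty values. Thus $\kappa\le k$. □

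**Corollary 3.** *The metric URFLP with arbitrary independent failure probabilities has an approximation algorithm whose ratio is an absolute constant.*

**Proof.** Take $u_i=\bar d$ for all $i$, and apply Corollary 2(ii) with $k=1$. □

## 6. Conclusions

For metric costs and splittable demand, we have shown that hard capacities, site-dependent independent failures, partial failures and independent random demands can be handled together. The ratio is triply logarithmic in $1/p_{\min}$ and depends on nothing else.

The dependence on $\kappa$ arises only in the rounding of Phase 3, where one set must be good for several rankings of the facilities. The passage from the metric to the hierarchy loses an absolute constant. We do not know whether the remaining dependence can be removed in polynomial time, even when each facility either works or fails.

Two modeling questions also remain. One is which forms of correlation among disruptions allow similar guarantees. The other is how much is lost if clients must follow fixed backup lists instead of being reassigned optimally.
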